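# The Exact Top-Manipulability of Truncation-Proof Assignment Rules with Fractional Endowments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an agent can raise the probability of her best object by misreporting when endowments are fractional. We consider rules that are SD-efficient, SD-individually rational and truncation-proof. The last property is imposed only on *sole owners*, the agents endowed with a whole object. Take any fractional endowment of order $k$ whose entries have least common denominator $q$. Once $O(k^2\log q)$ sole owners are added, the smallest worst-case gain of such a rule is exactly $1-2/q$. If some entry is irrational, this gain tends to $1$ as sole owners are added. When two of $n\ge12$ agents cross-own a share $\theta\le1/3$ of their objects and all others are sole owners, the optimal gain is $\Theta(\min\{1,3^{n/3}\theta\})$. Hence an exponentially small departure from a deterministic endowment can make every such rule almost totally manipulable. In contrast, the gain can be made zero on a whole neighbourhood of equal division.

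MSC2010 Subject Classification: 91B14, 91B32, 91B68

## 1 Introduction

### 1.1 Problem Description and Related Literature

There are $n$ objects to be reallocated among $n$ agents with strict preferences. The endowment and the outcome are bi-stochastic matrices, and agents compare lotteries by stochastic dominance (SD). When the endowment is a permutation matrix, the Top Trading Cycles (TTC) rule of Shapley and Scarf (1974) is strategy-proof (Roth, 1982). It is the only deterministic rule that is also efficient and individually rational (Ma, 1994).

With fractional endowments, the SD versions of these properties can be incompatible (Athanassoglou and Sethuraman, 2011). Aziz (2015) shows that this remains so under weak SD-strategy-proofness. Both proofs exhibit a manipulation at a particular endowment.

Sreedurga, Narahari, Roy and Sadhukhan (2025) propose two ways around these impossibilities. One is *SD-top-strategy-proofness*, which forbids only those misreports that raise the probability of an agent's best object. The other is to restrict the endowment, and they begin with permutation matrices. Donthu, Roy, Sadhukhan and Sreedurga (2025) continue this work and ask which fractional endowments admit a satisfactory rule.

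### 1.2 Motivation and Contribution of the Paper

We measure how far this programme can be carried. Its basic tool is a deviation in which an agent moves her own object up to just below the object she is trading for. Sreedurga et al. apply it in every reduced market left by TTC, so their argument uses *truncation-proofness*. SD-top-strategy-proofness alone does not pass to the reduced markets, and their uniqueness statement fails as written for four agents. It holds with truncation-proofness in its place (Remark 1).

We therefore call a rule *admissible* if it is SD-efficient, SD-individually rational and truncation-proof for sole owners. Admissible rules exist for every endowment $E$. Let $\gamma(E)$ be the infimum, over these rules, of the largest increase in the probability of a best object that a misreport can achieve. We prove three results.

**An exact formula (Theorem 1).** Start from any fractional endowment with least common denominator $q$ and add enough sole owners. Then
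$$\gamma(E)=1-\frac2q .$$
Under every admissible rule, some agent moves the probability of her best object from $1/q$ to $1-1/q$ by swapping her first two choices. The value does not depend on who shares which object, or on how small the shared part is.

**A sharp threshold (Theorem 2).** Suppose two agents cross-own a share $\theta$ of their objects and all others are sole owners. The optimal gain becomes constant when $\theta$ reaches the order $3^{-n/3}$, and no endowment closer in order to a permutation matrix has this effect. For example, with $48$ agents and $\theta=10^{-6}$, every admissible rule lets someone raise the probability of her best object from $10^{-6}$ to $1-10^{-6}$.

**A possibility (Theorem 3).** The sole owners in Theorem 1 cannot be dispensed with. If every entry of $E$ is within $1/(20n^2)$ of $1/n$, some admissible rule is SD-top-strategy-proof, whatever the denominators.

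For the lower bounds, we show that the axioms force certain sequences of partial trades. These trades read off the entries of $E$, do arithmetic modulo one on them, and amplify the effect of a single small trade by a factor of three for every three agents.

### 1.3 Other Related Literature

Coreno and Feng (2024) characterize deterministic TTC by efficiency, individual rationality and truncation-proofness. Our version of truncation-proofness follows from upper invariance (Mennle and Seuken, 2021). It therefore also follows from bounded invariance (Bogomolnaia and Heo, 2012) and from upper-contour strategy-proofness (Chun and Yun, 2020), so our lower bounds apply under any of these.

The two rules in our upper bounds are not new. They are trading algorithms of the kind developed by Kesten (2009) and Yu and Zhang (2020), and our contribution is their incentive analysis. Wang, Wei and Zhang (2020) bound the gain from manipulating the Probabilistic Serial (PS) rule of Bogomolnaia and Moulin (2001). Phan and Purcell (2018) study the complexity of manipulating TTC with multiple endowments. Those results concern particular rules, whereas our lower bounds cover all admissible rules.

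Section 2 gives the model, Section 3 describes a fractional TTC rule, and Section 4 contains the results.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the agents and $X=\{x_1,\dots,x_n\}$ the objects, with $n\ge2$. A preference $P_i$ is a linear order on $X$. Its best object is $P_i(1)$, and $U(x,P_i)$ is the set of objects ranked weakly above $x$. A profile is written $P_N=(P_i,P_{-i})$.

### 2.1 Probabilistic assignments and their properties

An assignment is a bi-stochastic matrix $A$ with rows indexed by agents and columns by objects. For a set or list $S$ of objects, put $A_{iS}=\sum_{x\in S}A_{ix}$. Agent $i$ weakly prefers $A$ to $A'$ if $A_{iU(x,P_i)}\ge A'_{iU(x,P_i)}$ for all $x$. A rule $\varphi$ maps profiles to assignments.

The endowment is a fixed assignment $E$. Agent $i$ is a **sole owner** if her row of $E$ contains a $1$, and we then label that object $x_i$. The other agents are **co-owners**, and the other objects are **shared**. Let $q(E)$ be the least positive integer $q$ for which $qE$ is integral, with $q(E)=\infty$ if there is none.

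**Definition 1.** A rule $\varphi$ is **SD-efficient** if at no profile is there an assignment other than $\varphi(P_N)$ that all agents weakly prefer to it. It is **SD-individually rational** if all agents always weakly prefer $\varphi(P_N)$ to $E$.

Given $A$ and $P_N$, write $x\rhd y$ if some agent $i$ with $A_{iy}>0$ strictly prefers $x$ to $y$. By Lemma 3 of Bogomolnaia and Moulin (2001), $A$ is SD-efficient if and only if $\rhd$ is acyclic.

**Definition 2.** A rule is **truncation-proof** if
$$\varphi_{iU(x,P_i)}(P_N)\ge\varphi_{iU(x,P_i)}(P_i',P_{-i})$$
whenever $i$ is a sole owner, $P_i$ ranks $x$ strictly above $x_i$, and $P_i'$ is obtained from $P_i$ by moving $x_i$ to immediately below $x$.

**Definition 3.** A rule is **upper invariant** if an agent who changes her report but keeps her first $r$ objects in place receives each of them with unchanged probability.

SD-strategy-proofness implies upper invariance, which implies truncation-proofness. A rule is **admissible** if it is SD-efficient, SD-individually rational and truncation-proof.

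**Definition 4.** The **top gain** of a rule is
$$g(\varphi)=\max_{i,\,P_N,\,P_i'}\big[\varphi_{iP_i(1)}(P_i',P_{-i})-\varphi_{iP_i(1)}(P_N)\big].$$
The rule is **SD-top-strategy-proof** if $g(\varphi)=0$. We write $\gamma(E)$ for the infimum of $g(\varphi)$ over the rules admissible for $E$.

## 3 Fractional Top Trading Cycles (FTTC) Rule

The algorithm keeps a matrix $F$ of assigned shares and a matrix $H$ of untraded shares. Initially $F=0$ and $H=E$. An agent or object is *present* if the corresponding row or column of $H$ is nonzero.

1. Each present agent points to her best present object. Each present object $y$ points to the lowest-numbered agent $i$ with $H_{iy}>0$.
2. Choose a cycle $y_1\to i_1\to y_2\to\dots\to y_r\to i_r\to y_{r+1}=y_1$, and let $f=\min_t H_{i_ty_t}$. *Clear* the cycle by subtracting $f$ from each $H_{i_ty_t}$ and adding $f$ to each $F_{i_ty_{t+1}}$.
3. Repeat until $H=0$, and output $F$.

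The sum $F+H$ stays bi-stochastic, and each step turns a positive entry of $H$ into zero. When $E$ is the identity matrix, this is TTC.

**Lemma 1.** *The output does not depend on the order in which cycles are cleared. FTTC is SD-efficient, SD-individually rational and upper invariant, and hence admissible.*

*Proof.* Distinct cycles are disjoint. Clearing one leaves the rows and columns of $H$ belonging to the other unchanged, so the other remains a cycle with the same amount $f$. The two steps thus commute. Order independence follows by induction on the number of positive entries of $H$.

Each step replaces a share of an agent's endowment by an equal share of a weakly better object. This gives individual rationality. If $x\rhd y$ in the output, then $x$ disappeared strictly before $y$, so $\rhd$ is acyclic.

Finally, suppose two reports of $i$ have the same first $r$ objects in the same order. The two executions can take the same steps until $i$, or all of these objects, have disappeared. After that she receives no more of them. ∎

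## 4 Results

For a bi-stochastic matrix $B$, let $B\oplus I_m$ be the endowment obtained by adding $m$ sole owners together with their objects.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $B$ be a bi-stochastic matrix of order $k$ that is not a permutation matrix. Put $q=q(B)$ and $E=B\oplus I_m$.*

*(a) If $q<\infty$, then FTTC has top gain at most $1-2/q$, for every $m\ge0$.*

*(b) If $q<\infty$ and $m\ge Ck^2\log q$, then under every admissible rule there is a profile at which a sole owner changes the probability of her best object from $1/q$ to $1-1/q$ by swapping her first two choices. Hence $\gamma(E)=1-2/q$.*

*(c) If $q=\infty$, then $\gamma(E)\to1$ as $m\to\infty$.*

*Proof.* We begin with (a). Every amount traded by FTTC is a positive multiple of $1/q$. Fix an agent $i$ with best object $a$, and fix the other reports. Clear cycles avoiding $i$ for as long as there are any. These steps do not depend on her report, and the next cycle contains her whatever she reports.

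If $a$ has disappeared, she receives none of it under any report. If her misreport also makes her point to $a$, the two executions can agree until $a$ or $i$ disappears, so she gains nothing. In the remaining case, truth gives her at least $1/q$ of $a$, while the misreport gives her at least $1/q$ of another object. Her gain is then at most $1-2/q$.

For (b) and (c), fix an admissible rule $\varphi$. A **position** consists of a nonnegative matrix $F$ and, for each agent $i$, an ordered list $L_i$ of distinct objects, such that
$$\varphi(P_N)\ge F\ \text{ entrywise whenever every }P_i\text{ begins with }L_i .$$
We call such profiles *consistent* with the position. Empty lists and $F=0$ form a position, and appending objects to the lists of a position gives another position.

An object is **exhausted** if its column of $F$ sums to one. In such a column, $\varphi(P_N)$ equals $F$ at every consistent profile. A sole owner $i$ is **active with size $s>0$** if:

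- row $i$ and column $x_i$ of $F$ each sum to $1-s$;
- $x_i\notin L_i$, and row $i$ of $F$ is supported on $L_i$;
- every object of $L_i$, except possibly the last, is exhausted.

An active agent is **free** if all objects on her list are exhausted. Otherwise she **points** to the last one. She is **fresh** if her list is empty, in which case she is free with size $1$.

The first claim adapts the cycle argument of Sreedurga et al. (2025) to unequal sizes.

**Claim 1.** *In a position, let $i_1,\dots,i_r$, with $r\ge2$, be active with sizes $s_1,\dots,s_r$. Suppose each $i_t$ points to $x_{i_{t+1}}$, with indices taken modulo $r$. Adding $f=\min_t s_t$ to each entry $F_{i_tx_{i_{t+1}}}$ gives a position.*

*Proof.* At a consistent profile, let $R=\varphi(P_N)-F\ge0$. Put $\alpha_t=R_{i_tx_{i_{t+1}}}$ and $\beta_t=R_{i_tx_{i_t}}$. We must show that $\alpha_t\ge f$ for all $t$.

Column $x_{i_t}$ gives $\alpha_{t-1}+\beta_t\le s_t$. Call $i_t$ *tight* if her preference ranks her own object immediately after her list. Since $R$ vanishes in exhausted columns, individual rationality gives
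$$\alpha_t+\beta_t=s_t,\quad\text{and hence}\quad\alpha_t\ge\alpha_{t-1},\qquad\text{whenever }i_t\text{ is tight}.\tag{1}$$

We use induction on the number of agents in the cycle who are not tight. If there are none, all the $\alpha_t$ are equal by (1). Were their common value below $f$, every $\beta_t$ would be positive. Then $x_{i_{t+1}}\rhd x_{i_t}$ for all $t$, contradicting efficiency.

Otherwise, consider any $i_t$ who is not tight. Moving her own object to just after her list gives a consistent profile with fewer such agents. At both profiles, her probability of $L_{i_t}$ is $1-s_t$ plus the corresponding value of $\alpha_t$. The induction hypothesis and truncation-proofness give $\alpha_t\ge f$. By (1), this bound passes around the cycle to all tight agents. ∎

We call an application of Claim 1 *clearing* the cycle. It lowers each member's size by $f$ and exhausts the objects of those whose size reaches zero.

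In particular, we can **pair** two free agents of different sizes $\alpha$ and $\beta$. Each appends the other's object to her list, and we clear the resulting cycle. This leaves one free agent of size $|\alpha-\beta|$.

Next we turn entries of the endowment into sizes. Call a position *balanced* if, for every co-owner $v$, all objects of $L_v$ are exhausted and $F_{vL_v}=E_{vL_v}$. The empty position is balanced.

**Claim 2.** *In a balanced position, let $y$ be a shared object whose column of $F$ is zero. Partition the agents $v$ with $E_{vy}>0$ into nonempty sets $V_1,\dots,V_r$, with $r\ge2$, and put $\sigma_l=\sum_{v\in V_l}E_{vy}$. Using $2r+1$ fresh agents, one can reach a balanced position with new free agents of sizes $\sigma_1,\dots,\sigma_r$. The other sole owners and the columns of the other shared objects are unaffected.*

*Proof.* Take fresh agents $b,c_1,\dots,c_r$. Give $b$ the list $(y,x_b)$ and each $c_l$ the list $(x_b)$. For $v\in V_l$, append $(x_{c_l},y)$ to $L_v$.

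Let $A$ be the outcome at any consistent profile. By balance, $v$ receives from her old list exactly the total that she owns of it. Individual rationality therefore gives
$$A_{vx_{c_l}}+A_{vy}\ge E_{vy}\qquad(v\in V_l).\tag{2}$$

We show that $A_{c_lx_b}\ge\sigma_l$. By truncation-proofness, it suffices to do so when $c_l$ ranks her own object second. If the inequality fails there, she keeps more than $1-\sigma_l$ of $x_{c_l}$. Summing (2) over $V_l$ shows that some $v\in V_l$ has $A_{vy}>0$. Then $b$ does not receive all of $y$, so she keeps part of $x_b$. This gives $x_b\rhd x_{c_l}\rhd y\rhd x_b$, a contradiction.

Since $\sum_l\sigma_l=1$, agent $b$ receives none of $x_b$, and hence all of $y$. Now (2) gives $A_{vx_{c_l}}\ge E_{vy}$. We may thus set
$$F_{by}=1,\qquad F_{c_lx_b}=\sigma_l,\qquad F_{vx_{c_l}}=E_{vy}\quad(v\in V_l).$$
The objects $y$ and $x_b$ are exhausted, and $c_l$ is free with size $1-\sigma_l$. Pair each $c_l$ with a fresh agent. This leaves a free agent of size $\sigma_l$ and exhausts $x_{c_l}$, which restores balance. ∎

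**Claim 3.** *Let $\theta\in(0,1)$ be congruent modulo $1$ to an integer combination of the entries of $B$. Starting from the empty position, one can produce a free agent of size $\theta$, using a number of fresh agents that depends only on $B$ and $\theta$. If $q<\infty$, then $\theta=1/q$ is such a number, and $O(k^2\log q)$ fresh agents suffice for it.*

*Proof.* Apply Claim 2 to each shared object in turn, with the partition into singletons. This uses at most $k(2k+1)$ fresh agents. It produces a free agent of size $B_{vy}$ for every entry with $0<B_{vy}<1$.

A free agent $z$ of size $\alpha<1$ can be replaced by two such agents. Take fresh agents $v,w$ and clear $z\to v\to w\to z$. Both now have size $1-\alpha$, and $w$ is free. Pairing $w$ with a fresh agent produces one copy and exhausts $x_w$. This frees $v$, and pairing her with a fresh agent produces the second copy.

Regard sizes in $(0,1)$ as elements of $\mathbb R/\mathbb Z$, where zero needs no agent. Pairing with a fresh agent computes $-\alpha$. Pairing two agents of different sizes, followed if necessary by negation, computes $\alpha-\beta$. We can therefore negate, subtract and add while retaining copies of the inputs, at a bounded cost in fresh agents per operation. This proves the first assertion.

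If $q<\infty$, write the entries as $a_j/q$. By minimality of $q$, the integers $a_j$ and $q$ have greatest common divisor $1$. So $1/q\equiv\sum_jc_ja_j/q\pmod 1$ for some integers $0\le c_j<q$. Repeated doubling computes each of the $k^2$ terms in $O(\log q)$ operations. ∎

The last claim constructs the manipulation.

**Claim 4.** *Suppose a position has a free agent $z$ of size $\theta<1$ and $3h+2$ fresh agents, where $h\ge1$. Then at some profile a sole owner receives her best object with probability between $\theta$ and $\theta+1-\min\{1,3^h\theta\}$. After swapping her first two choices, she receives her true best object with probability $1-\theta$ and her true second-best with probability $\theta$.*

*Proof.* Name the fresh agents $p$, $u_1,\dots,u_{h+1}$, $v_1,\dots,v_h$ and $w_1,\dots,w_h$. Put $a=x_{u_{h+1}}$ and $v_{h+1}=p$. Fix a consistent profile in which the existing lists continue as follows.

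| Agent | Next objects, best first |
|---|---|
| $p$ | $a,\ x_z$ |
| $z$ | $x_p$ |
| $u_1$ | $x_z,\ x_{v_1}$ |
| $u_{t+1}$, for $1\le t\le h$ | $x_{u_t},\ x_{w_t},\ x_{v_t},\ x_{v_{t+1}}$ |
| $v_t$, for $1\le t\le h$ | $x_{w_t},\ a$ |
| $w_t$, for $1\le t\le h$ | $x_{u_t},\ a$ |

Whenever a free agent is needed in a cycle below, we extend her list along her report up to the first object that is not exhausted. The reported profile thus stays consistent with every position reached.

*Truthful report.* Clear
$$p\to u_{h+1}\to u_h\to\dots\to u_1\to z\to p.$$
Agent $p$ obtains $\theta$ of $a$, the object $x_z$ is exhausted, and every $u_j$ has size $1-\theta$.

We continue in rounds $t=1,\dots,h$, stopping if $a$ becomes exhausted. At the start of round $t$, the agents $u_t,\dots,u_{h+1}$ all have size $1-\delta$, where $\delta=3^{t-1}\theta<1$. Agent $u_t$ points to $x_{v_t}$, and each later $u_j$ points to $x_{u_{j-1}}$.

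First clear $u_t\to v_t\to w_t\to u_t$. This exhausts $x_{u_t}$ and leaves $v_t$ and $w_t$ with size $\delta$ each. Then clear, in order,
$$w_t\to u_{h+1}\to\dots\to u_{t+1}\to w_t\qquad\text{and}\qquad v_t\to u_{h+1}\to\dots\to u_{t+1}\to v_t .$$
The second cycle is available because the first, unless it exhausts $a$, exhausts $x_{w_t}$. If $3\delta\ge1$, one of these two steps exhausts $a$. Otherwise $x_{w_t}$ and $x_{v_t}$ are exhausted and $u_{t+1},\dots,u_{h+1}$ have size $1-3\delta$, as the next round requires.

In the end, column $a$ of $F$ sums to $\min\{1,3^h\theta\}$, of which exactly $\theta$ belongs to $p$. This gives the first assertion.

*Swapped report.* Return to the initial position and let $p$ rank $x_z$ first and $a$ second. Clear $p\to z\to p$. Agent $p$ obtains $\theta$ of $x_z$, which is now exhausted, and every $u_j$ still has size $1$.

For $t=1,\dots,h$, the cycle $u_t\to v_t\to w_t\to u_t$ now trades a whole unit and exhausts all three objects. Finally, clearing $p\to u_{h+1}\to p$ gives $p$ a share $1-\theta$ of $a$. ∎

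For (b), apply Claims 3 and 4 with $\theta=1/q$ and $h=\lceil\log_3q\rceil$. Together with (a), this gives $\gamma(E)=1-2/q$.

For (c), some entry of $B$ is irrational, so its multiples are dense modulo $1$. Claim 3 therefore supplies arbitrarily small sizes $\theta>0$. For each of them, Claim 4 with $3^h\theta\ge1$ gives $\gamma(E)\ge1-2\theta$ for all large $m$. ∎

For $q\ge3$, the manipulator's lottery in (b) strictly dominates her truthful one, because it is supported on her two best objects. The manipulation is thus profitable for every utility function representing her preference.

We next ask how close to a deterministic endowment such manipulations can occur. Put $d(E)=\sum_i(1-E_{ix_i})$, and let
$$E^\theta=\begin{pmatrix}1-\theta&\theta\\ \theta&1-\theta\end{pmatrix}\oplus I_{n-2}.$$

**Theorem 2.** *(a) Suppose $E$ has an entry equal to $\theta$ or $1-\theta$, where $0<\theta\le1/2$, and has at least $3h+7$ sole owners, where $h\ge1$. Then $\gamma(E)\ge\min\{1,3^h\theta\}-2\theta$.*

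*(b) For every $E$, FTTC has top gain at most $2\cdot3^{n/3}d(E)$.*

*(c) For $n\ge12$ and $0<\theta\le1/3$,*
$$\tfrac1{170}\min\{1,3^{n/3}\theta\}\ \le\ \gamma(E^\theta)\ \le\ 4\min\{1,3^{n/3}\theta\}.$$

*Proof.* For (a), apply Claim 2 to the column of the given entry, separating that entry's owner from the other owners. Five fresh agents produce free agents of sizes $\theta$ and $1-\theta$. Now apply Claim 4.

For (b), put $\eta=2\cdot3^{n/3}d(E)$. We may assume $\eta<1$. During an execution of FTTC, maintain a set $W$ of agents, initially $N$. Call the entries $H_{ix_i}$ with $i\in W$ *large* and all other entries *small*. Let $T$ be the sum of the small entries, and let $D=\max_{i\in W}(1-H_{ix_i})$, with $D=0$ if $W$ is empty. Initially $D+T\le2d(E)$.

If a cycle trades an amount $f$ and uses a small entry, then $T$ falls by at least $f$ and $D$ rises by at most $f$. So $D+T$ does not rise.

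If a cycle with $r$ agents uses only large entries, it trades at least $1-D$. We then remove its agents from $W$. One of their $r$ entries has become zero and the others are at most the old value of $D$. Hence $D+T$ grows by a factor of at most $r$.

The lengths of the cycles of the second kind sum to at most $n$, and $r\le3^{r/3}$ for every positive integer $r$. Thus $D+T\le\eta<1$ throughout. Large entries therefore stay positive, and $W$ is empty at the end.

In each cycle of the second kind, every agent points to her best object in $\{x_j:j\in W\}$. These cycles thus form an execution of TTC from the identity endowment. So at every profile, each agent receives her TTC object with probability at least $1-\eta$.

If truthful TTC gives an agent her best object, she can gain at most $\eta$. If it does not, strategy-proofness of TTC implies that no report makes it her TTC object. She then receives it with probability at most $\eta$ under every report.

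For (c), the upper bound follows from $d(E^\theta)=2\theta$ and $\gamma\le1$. For the lower bound, take $h=\lfloor(n-9)/3\rfloor$ in (a), so that $h\ge1$ and $h\ge(n-11)/3$. Since $\min\{1,3^h\theta\}\ge3\theta$,
$$\gamma(E^\theta)\ge\tfrac13\min\{1,3^h\theta\}\ge3^{-14/3}\min\{1,3^{n/3}\theta\},$$
and $3^{14/3}<170$. ∎

Near equal division, the denominators play no role.

**Theorem 3.** *If $|E_{ix}-1/n|\le1/(20n^2)$ for all $i$ and $x$, then some rule is SD-efficient, SD-individually rational, upper invariant and SD-top-strategy-proof.*

*Proof.* Put $\delta=1/(20n)$. We use proportional trading, written as an eating process. While $S$ is the set of remaining objects, each agent $i$ eats her best object $t(i)\in S$. Choose, as a function of $S$ and $(t(i))_{i\in N}$ only, a probability vector $\pi$ on $S$ with
$$\pi_x=\sum_{i:\,t(i)=x}\ \sum_{y\in S}E_{iy}\pi_y\qquad(x\in S).$$
Such a vector exists because these are the stationarity equations of a finite Markov chain. Agent $i$ eats at speed $n\sum_{y\in S}E_{iy}\pi_y$, which lies in $[1-\delta,1+\delta]$. Object $x$ is then consumed at rate $n\pi_x$.

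When a fraction $\rho_y$ of each object $y$ has been consumed, agent $i$ has eaten $\sum_yE_{iy}\rho_y$ in total. The outcome is therefore bi-stochastic. By the time one of her upper contour sets $U$ runs out, she has eaten at least $E_{iU}$, all of it from $U$. This gives individual rationality. Efficiency and upper invariance follow as in Lemma 1.

We compare this rule with PS, in which all speeds are $1$.

**Claim 5.** *At every profile, each entry of the outcome is within $4\delta$ of the corresponding entry under PS.*

*Proof.* Consider two eating processes with the same preferences and no cap on individual consumption. Suppose every agent always eats at least as fast in the first. Then no object runs out later in the first.

To see this, take a counterexample $x$ that runs out earliest in the second process. Before that time, anyone eating $x$ in the second process also eats it in the first, since her better objects are gone there too. So $x$ has run out in the first process by that time, a contradiction.

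Comparison with the constant speeds $1\pm\delta$ now shows that every exhaustion time is within $\delta/(1-\delta)$ of its PS value. The time an agent spends on an object changes by at most twice this amount. Her share thus changes by at most $2\delta(1+\delta)/(1-\delta)+\delta\le4\delta$. ∎

The next claim quantifies a step in Bogomolnaia and Moulin's (2001) proof that PS is weakly strategy-proof.

**Claim 6.** *Under PS, an agent who misreports her best object $a$ loses at least $1/(2n)$ of it.*

*Proof.* Let $\tau$ and $\tau'$ be the times at which $a$ runs out under the truth and under the misreport. Her truthful share is $\tau$. Under the misreport she spends at least time $1/n$ on another object, so her share is at most $\tau'-1/n$. This suffices if $\tau'\le\tau+1/(2n)$.

Otherwise $\tau<\tau'\le1$, so some other agent eats $a$ in the truthful process. The objects that run out before $\tau$ in that process are eaten only by other agents. By the earliest-counterexample argument of Claim 5, they run out no later under the misreport.

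Hence every other agent who eats $a$ in the truthful process starts on it no later under the misreport, and continues until $\tau'$. Together these agents eat at least $(1-\tau)+(\tau'-\tau)$. This leaves the manipulator less than $\tau-1/(2n)$. ∎

Under our rule, a misreport that keeps the best object first leaves its probability unchanged. By Claims 5 and 6, any other misreport lowers it by at least $1/(2n)-8\delta>0$. ∎

**Remark 1 (deterministic endowments).** If $E$ is the identity matrix, TTC is the only admissible rule. This follows by applying Claim 1 to the TTC cycles in order, and individual rationality to the cycles of length one.

SD-top-strategy-proofness cannot replace truncation-proofness here. Let $n=4$ and call a profile *exceptional* if
$$P_1=(x_4,x_2,x_3,x_1),\qquad P_2(1)=x_1,\qquad P_3(1)=x_2,\qquad P_4(1)=x_4 .$$
At these profiles, assign $(x_3,x_1,x_2,x_4)$ in place of the TTC outcome $(x_2,x_1,x_3,x_4)$. Use TTC everywhere else. This rule is efficient and individually rational. It is also SD-top-strategy-proof:

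- Agents $2$ and $4$ always receive their TTC objects.
- Agent $3$ receives her best object at exceptional profiles. Entering them by a misreport gives her $x_2$, which is then not her best object.
- Agent $1$ cannot obtain $x_4$ by leaving an exceptional profile. Entering one gives her $x_3$, which truthful TTC also gives her if it is her best object.

None of our proofs uses the uniqueness theorem of Sreedurga et al. (2025).

**Remark 2 (the lower bounds need truncation-proofness).** For $E^\theta$, mix TTC from the identity endowment and TTC from the swapped endowment, with weights $1-\theta$ and $\theta$. Then choose an SD-efficient assignment that everyone weakly prefers to this mixture. The resulting rule is SD-individually rational. Each agent falls below her TTC object, computed from the identity endowment, with probability at most $\theta$.

If truthful TTC gives agent $i$ her best object $a$, she can gain at most $\theta$. Otherwise $a\in X_S=\{x_j:j\in S\}$, where $S$ is the set of agents removed before her. The cycles of $S$ form whatever she reports. Members of $S$ receive objects outside $X_S$ with total probability at most $n\theta$, so agents outside $S$ receive at most $n\theta$ of $X_S$.

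The top gain of this rule is therefore at most $n\theta$. By Theorem 2, insisting that truncations never pay raises the optimal top gain from at most $n\theta$ to the order of $\min\{1,3^{n/3}\theta\}$.
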